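\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\range}{range}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alphab}{\bm{\alpha}}
\newcommand{\etab}{\bm{\eta}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ht}{\tilde{\mathbf{H}}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Mb}{\mathbf{M}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

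\begin{document}

\title{\bf The Arrow-Hurwicz-Uzawa Least Squares Flow over Networks: A Corrected Convergence Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Liu, Lageman, Anderson and Shi on when an Arrow-Hurwicz-Uzawa flow computes the least squares solution of a linear equation whose rows are spread over a network. The sufficiency half of that theorem is false as stated: it fails on a triangle with two unknowns. We replace its hypothesis by one that is necessary and sufficient, and give a short proof of the corrected theorem, with exponential convergence of both the primal and the dual states. The proof consists of one eigenvalue computation on an invariant subspace. It yields the necessity half of the original theorem unchanged, and the sufficiency half unchanged whenever the Laplacian has simple eigenvalues. We also determine the graphs on which the flow converges for generic data, correct the discrete-time result, and show that a local choice of initial states gives convergence on every connected graph.
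\end{abstract}

Keywords: Distributed Algorithms; Least Squares; Saddle-point Flows; Graph Laplacians.

\section{Introduction}
When the rows of a linear equation belong to different nodes of a network, the nodes have to find a solution by exchanging estimates with their neighbors. For consistent equations this can be done by combining consensus with local projections \cite{mou,shi}. For inconsistent equations one looks for a least squares solution, and a common approach is to treat agreement among the nodes as a constraint and to run a saddle-point flow \cite{arrow,wangelia,cortes}.

Liu, Lageman, Anderson and Shi \cite{liu} studied the plainest such flow. Their main result, Theorem~1 of \cite{liu}, asserts that it converges from every initial state exactly when, for each Laplacian eigenvector, the rows held on the support of that eigenvector span the whole space.\footnote{All references to \cite{liu} are to the arXiv text of January 2017. We have not compared it with the journal version.} The statement reappears in a recent monograph \cite[Theorem 2.11]{wangshi}. The proof in \cite{liu} identifies the equilibria by convex duality, bounds the trajectories with a Lyapunov function, excludes nonzero imaginary eigenvalues, computes the zero eigenspace, and extracts the limit from a Jordan decomposition.

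Our purpose is to give a simpler proof. The theorem cannot be proved as printed, because its sufficiency half can fail when the Laplacian has a repeated eigenvalue. What we establish is the following.
\begin{itemize}
\item We prove the full conclusion of the theorem under the weakest possible hypothesis (Theorem~\ref{thm:main}). Once the conserved sum of the dual states is fixed, a single computation shows that the system is exponentially stable, and this replaces the five stages above. The necessity half of the original statement follows in all cases, and the sufficiency half follows for simple Laplacian spectrum (Corollary~\ref{cor:original}).
\item We give an explicit counterexample to the sufficiency half (Example~1). On star graphs, complete graphs and some rings, it fails even for generic data.
\item We derive the exact condition for generic feasibility, the discrete-time counterpart, and the exact set of initial states from which the flow converges.
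\end{itemize}

Section~\ref{sec:2} sets up the flow and discusses the earlier work on which our argument draws. Section~\ref{sec:3} contains the main theorem, its proof and the counterexamples. Sections~\ref{sec:4} and~\ref{sec:5} treat discrete time and initial states, and Section~\ref{sec:6} concludes.

\section{Problem Definition}\label{sec:2}

\subsection{Linear Equation}
Let $\Hb\in\R^{N\times m}$ have rows $\hb_1^\top,\dots,\hb_N^\top$, and let $\zb=(z_1,\dots,z_N)\in\R^N$. When $\rank(\Hb)=m$, the function $\|\Hb\yb-\zb\|^2$ has a single minimizer $\yb^\ast$, the solution of the normal equation
\begin{equation}\label{eq:normal}
\Hb^\top\Hb\yb=\Hb^\top\zb .
\end{equation}

\subsection{Network}
The pair $(\hb_i,z_i)$ belongs to node $i$ of a connected undirected graph on $\{1,\dots,N\}$ with Laplacian $\Lb$. We write vectors of length $Nm$ in blocks, $\xb=(\xb_1,\dots,\xb_N)$, and set $\Kb=\Lb\otimes\Ib_m$. This matrix is symmetric and positive semidefinite, and connectedness gives
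\[
\ker\Kb=\{\one\otimes\yb:\yb\in\R^m\},\qquad
\range\Kb=(\ker\Kb)^\perp=\Big\{\vb:\sum_i\vb_i=0\Big\}.
\]
A vector $\ab$ satisfies $\Kb\ab=r\ab$ exactly when each of its $m$ coordinate vectors $(\ab_1[k],\dots,\ab_N[k])$ lies in $E_r=\ker(\Lb-r\Ib_N)$. The eigenspaces of $\Kb$ are therefore the spaces $E_r\otimes\R^m$.

\subsection{Distributed Flows}
Let $U(\xb)=\frac12\sum_i(\hb_i^\top\xb_i-z_i)^2$. Its gradient is $\Ht\xb-\zb_H$, where $\Ht=\diag(\hb_1\hb_1^\top,\dots,\hb_N\hb_N^\top)$ and $\zb_H=(z_1\hb_1,\dots,z_N\hb_N)$.\footnote{In \cite{liu} the factor $\frac12$ is omitted from $U$, but this same gradient is used. Doubling the gradient amounts to multiplying $\Hb$ and $\zb$ by $\sqrt2$, which changes neither $\yb^\ast$ nor conditions (S) and (C) below.} The flow of \cite{liu} is
\begin{equation}\label{eq:flow}
\dot\xb=-\Kb\vb-\Ht\xb+\zb_H,\qquad \dot\vb=\Kb\xb,
\end{equation}
and we denote its matrix by
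\[
\Mb=\begin{bmatrix}-\Ht&-\Kb\\ \Kb&0\end{bmatrix}.
\]
It is the Arrow-Hurwicz-Uzawa flow of the problem
\begin{equation}\label{eq:opt}
\min_{\xb}\ U(\xb)\quad\text{subject to}\quad\Kb\xb=0 .
\end{equation}
Since $U(\one\otimes\yb)=\frac12\|\Hb\yb-\zb\|^2$, this problem is solved by $\one\otimes\yb^\ast$. A \emph{Lagrange multiplier} is a vector $\vb^\ast$ with $\nabla U(\one\otimes\yb^\ast)+\Kb\vb^\ast=0$.

\subsection{Discussions}
\subsubsection{Relation to the Span Condition}\label{sec:span}
For $\alphab\in\C^N$ let $\mathcal I_{\alphab}=\{i:\alphab[i]\ne0\}$. The hypothesis of \cite{liu} is
\begin{enumerate}
\item[\bf(S)] $\spa\{\hb_i:i\in\mathcal I_{\alphab}\}=\R^m$ for every complex eigenvector $\alphab$ of $\Lb$.
\end{enumerate}
For $N>m=\rank(\Hb)$, Theorem~1 of \cite{liu} makes two claims. Part (i) says that under (S) every $\xb_i(t)$ tends to $\yb^\ast$ and $\vb(t)$ tends to a Lagrange multiplier. Part (ii) says that if (S) fails, some trajectory $\xb(t)$ does not converge.

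Call an eigenvector $\ab$ of $\Kb$ \emph{undamped} if $\hb_i^\top\ab_i=0$ for all $i$. Our hypothesis is
\begin{enumerate}
\item[\bf(C)] $\Kb$ has no undamped eigenvector.
\end{enumerate}
Taking real and imaginary parts shows that (C) means the same for real and for complex eigenvectors.

An eigenvector $\alphab\otimes\etab$ is undamped exactly when $\hb_i^\top\etab=0$ for all $i\in\mathcal I_{\alphab}$. Hence
\begin{equation}\label{eq:S}
\text{(S) holds}\iff\Kb\text{ has no undamped eigenvector of the form }\alphab\otimes\etab .
\end{equation}
The argument in \cite{liu} assumes, just after its equation (15), that every eigenvector of $\Lb^2\otimes\Ib_m$ has this product form. That is incorrect when $m\ge2$ and $\Lb$ has a repeated eigenvalue.

\subsubsection{Relation to Known Stability Tests}
The principle behind (C) is classical: a dissipative linear system decays unless some mode of its conservative part escapes the damping. See Moran \cite{moran} and Bernstein and Bhat \cite{bernstein} for mechanical systems, and \cite[Proposition 1.3]{aac} for a matrix formulation. Identity \eqref{eq:key} below is the usual proof of this test. It cannot show that $\Mb$ itself is stable, since $\Mb$ is always singular. Removing the conserved sum of the dual states is also a familiar device; see, for example, \cite{kia}.

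The closest general result for saddle-point flows is due to Holding and Lestas \cite[Corollary 11 and Theorem 18]{holding}. Starting from a saddle point, and using LaSalle's principle and the geometry of the saddle set, they describe the limiting solutions by eigenvectors of the skew part lying in the kernel of the symmetric part. Criterion (C) can also be derived from their description, so we claim no new stability principle. The simplification here comes from proving stability on the right subspace \emph{before} looking for an equilibrium. The equilibrium then exists automatically, no invariance principle is needed, and the eigenvalue zero requires no separate treatment.

\section{Continuous Flow}\label{sec:3}
This section proves the corrected theorem and then measures the gap between (S) and (C).

\subsection{Convergence Result}
The proof uses two textbook facts. First, a symmetric positive semidefinite matrix has the same eigenvectors as its square, because squaring is injective on its spectrum. Second, if all eigenvalues of $\mathbf A$ have negative real part, then every solution of $\dot\ub=\mathbf A\ub+\cb$ tends exponentially to the equilibrium $-\mathbf A^{-1}\cb$.

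\begin{thm}\label{thm:main}
Let $\rank(\Hb)=m$.
\begin{enumerate}[(i)]
\item If {\rm(C)} holds, then along every trajectory of \eqref{eq:flow} each $\xb_i(t)$ tends to $\yb^\ast$ and $\vb(t)$ tends to a Lagrange multiplier of \eqref{eq:opt}. The convergence is exponential.
\item If {\rm(C)} fails and $\ab$ is a real undamped eigenvector, then $\xb(t)$ does not converge whenever $\ab^\top\xb(0)\ne0$ or $\ab^\top\vb(0)\ne0$.
\end{enumerate}
\end{thm}

\noindent{\em Proof.} (i). The matrix $\Mb$ maps $\R^{2Nm}$ into the subspace $\mathcal W=\R^{Nm}\times\range\Kb$. The vector $\ub=(\xb,\vb-\vb(0))$ starts in $\mathcal W$ and satisfies
\[
\dot\ub=\Mb\ub+\cb,\qquad \cb=(\zb_H-\Kb\vb(0),\,0)\in\mathcal W,
\]
so we may regard this as an equation on $\mathcal W$.

Suppose that $(\ab,\bb)\in\mathcal W+\imath\mathcal W$ and $\Mb(\ab,\bb)=\lambda(\ab,\bb)$ with $\Re(\lambda)\ge0$. Take the Hermitian inner product with $(\ab,\bb)$. The skew-symmetric part of $\Mb$ contributes nothing to the real part, so
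\begin{equation}\label{eq:key}
0\le\Re(\lambda)\big(\|\ab\|^2+\|\bb\|^2\big)=-\sum_i|\hb_i^\top\ab_i|^2 .
\end{equation}
Thus $\hb_i^\top\ab_i=0$ for all $i$, and the eigenvalue equation becomes $-\Kb\bb=\lambda\ab$, $\Kb\ab=\lambda\bb$. It follows that $\Kb^2\ab=-\lambda^2\ab$. A nonzero $\ab$ would therefore be an undamped eigenvector of $\Kb$, so $\ab=0$ by (C). Now $\bb$ lies in both the kernel and the range of $\Kb$, so $\bb=0$.

Hence all eigenvalues of $\Mb|_{\mathcal W}$ have negative real part, and $(\xb,\vb)$ tends exponentially to an equilibrium $(\xb^\ast,\vb^\ast)$ of \eqref{eq:flow}:
\[
\Kb\xb^\ast=0,\qquad \Ht\xb^\ast-\zb_H+\Kb\vb^\ast=0 .
\]
The first equation gives $\xb^\ast=\one\otimes\yb$. Summing the $N$ blocks of the second gives \eqref{eq:normal}, so $\yb=\yb^\ast$. The second equation then says that $\vb^\ast$ is a Lagrange multiplier.

(ii). Let $\Kb\ab=r\ab$. Here $r\ne0$, since otherwise $\ab=\one\otimes\yb$ with $\yb\ne0$ and $\Hb\yb=0$. Because $\ab^\top\Ht=0$ and $\ab^\top\zb_H=0$, the scalars $p=\ab^\top\xb$ and $q=\ab^\top\vb$ satisfy $\dot p=-rq$, $\dot q=rp$. So $p(t)=p(0)\cos rt-q(0)\sin rt$, which has no limit unless $p(0)=q(0)=0$. \hfill$\square$

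\medskip
By part (ii), no weaker hypothesis can replace (C) in part (i). Theorem~\ref{thm:main} therefore covers every graph and every equation for which the conclusion of \cite[Theorem 1(i)]{liu} is true. In terms of (S) it reads as follows.

\begin{cor}\label{cor:original}
Let $\rank(\Hb)=m$.
\begin{enumerate}[(i)]
\item If {\rm(S)} holds, and either $\Lb$ has simple eigenvalues or $m=1$, then the conclusion of Theorem~\ref{thm:main}(i) holds.
\item If {\rm(S)} fails, then $\xb(t)$ fails to converge for all initial states outside a proper subspace.
\end{enumerate}
\end{cor}

\noindent{\em Proof.} In case (i) every vector of $E_r\otimes\R^m$ has the form $\alphab\otimes\etab$, so \eqref{eq:S} gives (C). In case (ii), \eqref{eq:S} shows that (C) fails. \hfill$\square$

\subsection{Generic Feasibility of $\Hb$}
According to \cite[Proposition 1]{liu}, (S) holds for generic $\Hb$ if every Laplacian eigenvector has at least $m$ nonzero entries. For (C) one has to count over subspaces of eigenvectors. For a subspace $F\subseteq\R^N$ put $\mathcal I_F=\bigcup_{\alphab\in F}\mathcal I_{\alphab}$.

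\begin{prop}\label{prop:generic}
Suppose that
\begin{equation}\label{eq:count}
|\mathcal I_F|\ge m\dim F\quad\text{for every subspace $F$ of every eigenspace of $\Lb$.}
\end{equation}
Then {\rm(C)} holds for all $\Hb$ outside the zero set of a nonzero polynomial. If \eqref{eq:count} fails, then {\rm(C)} fails for every $\Hb$.
\end{prop}

We use Edmonds' base packing theorem \cite{edmonds}, in the way that is customary in rigidity theory \cite{whiteley}. It states that vectors $\ell_1,\dots,\ell_N$ spanning a $d$-dimensional space contain $m$ bases with pairwise disjoint index sets if and only if
\[
N-|J|\ge m\big(d-\rank\{\ell_j:j\in J\}\big)\quad\text{for all }J\subseteq\{1,\dots,N\}.
\]

\noindent{\em Proof.} On $F\otimes\R^m$, which has dimension $m\dim F$, at most $|\mathcal I_F|$ of the equations $\hb_i^\top\ab_i=0$ are nontrivial. If $F$ violates \eqref{eq:count}, they have a nonzero solution, and (C) fails.

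Now assume \eqref{eq:count} and fix an eigenspace $E$ of dimension $d$. The functionals $\ell_i(\alphab)=\alphab[i]$ span the dual of $E$. Given $J$, the subspace $F$ of vectors in $E$ that vanish on $J$ has dimension $d-\rank\{\ell_j:j\in J\}$, and $|\mathcal I_F|\le N-|J|$. Edmonds' theorem thus provides disjoint sets $B_1,\dots,B_m$ such that no nonzero vector of $E$ vanishes on a whole $B_k$.

Take $\hb_i$ to be the $k$-th standard basis vector for $i\in B_k$, and let the remaining rows be zero. For this $\Hb$ the map $\ab\mapsto(\hb_i^\top\ab_i)_{i=1}^N$ is injective on $E\otimes\R^m$, because the $k$-th coordinate vector of any element of its kernel vanishes on $B_k$. Some $md\times md$ minor of this map is therefore a nonzero polynomial in $\Hb$. The product of these minors, one for each eigenspace, is the required polynomial. \hfill$\square$

\subsection{Graph Feasibility}
We return to the four families considered in \cite{liu}, with $N>m\ge2$.

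\medskip
\noindent{\bf [Path Graph]} The eigenvalue equation determines an eigenvector recursively from its entry at an end node. All eigenvalues are therefore simple, and (S) is equivalent to (C).

\medskip
\noindent{\bf [Ring Graph]} Let $N$ be an odd prime. Each nonzero eigenvalue has a two-dimensional eigenspace, consisting of the vectors $\alphab[j]=c\,\omega^j+c'\omega^{-j}$ for some $N$-th root of unity $\omega\ne1$. The numbers $\omega^{2j}$, $j=1,\dots,N$, are distinct, so an eigenvector has at most one zero entry. Thus (S) holds whenever any $m$ rows of $\Hb$ are independent. By Proposition~\ref{prop:generic}, however, (C) holds generically if $2m\le N$ and never holds if $2m>N$.

\medskip
\noindent{\bf [Star Graph]} The eigenspace of the eigenvalue $1$ has dimension $N-2$ and is supported on the $N-1$ leaves. For $N\ge4$ we have $m(N-2)>N-1$, so (C) never holds.

\medskip
\noindent{\bf [Complete Graph]} The eigenvalue $N$ has multiplicity $N-1$, and $m(N-1)>N$. Again (C) never holds.

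\medskip
No Laplacian eigenvector of a connected graph with $N\ge2$ is supported on one node, since the eigenvalue equation would fail at a neighbor of that node. For $m=2$, condition (S) therefore holds whenever the rows of $\Hb$ are pairwise independent. On the stars and complete graphs above, every such $\Hb$ contradicts \cite[Theorem 1(i)]{liu}.

\subsection{Examples}
The following examples can be checked by hand.

\medskip
\noindent{\bf Example 1.} Take the triangle, for which $\Lb=3\Ib_3-\one\one^\top$, and let
\[
\Hb=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix},\qquad
\zb=\begin{bmatrix}1\\1\\-1\end{bmatrix}.
\]
Then $N=3>m=2=\rank(\Hb)$. Since $\Hb^\top\zb=0$, the equation is inconsistent and $\yb^\ast=0$. A complex eigenvector of $\Lb$ is either constant or has sum zero, so it has at least two nonzero entries. Any two rows of $\Hb$ span $\R^2$. All hypotheses of \cite[Theorem 1(i)]{liu} are thus satisfied. Now put
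\[
\ab_1=\begin{bmatrix}0\\1\end{bmatrix},\qquad
\ab_2=\begin{bmatrix}-1\\0\end{bmatrix},\qquad
\ab_3=\begin{bmatrix}1\\-1\end{bmatrix}.
\]
We have $\hb_i^\top\ab_i=0$ for each $i$. The blocks of $\ab$ sum to zero, as do those of $\zb_H$, so $\Kb\ab=3\ab$ and $\Kb\zb_H=3\zb_H$. Substitution shows that
\[
\xb(t)=\cos(3t)\,\ab,\qquad \vb(t)=\sin(3t)\,\ab+\tfrac13\zb_H
\]
solves \eqref{eq:flow}. None of the three states $\xb_i(t)$ converges.

\medskip
\noindent{\bf Example 2.} Taking $N$ much larger than $m$ does not make (S) sufficient. On a ring of any odd length $N\ge3$, let $\theta_j=2\pi j/N$ and $\hb_j=(\cos\theta_j,\sin\theta_j)$. These rows are pairwise independent, so (S) holds. Yet the blocks $\ab_j=(-\sin\theta_j,\cos\theta_j)$ form an undamped eigenvector with eigenvalue $2-2\cos(2\pi/N)$.

\section{Discrete-time Algorithm}\label{sec:4}
Theorems~2 and~3 of \cite{liu} concern the Euler scheme with step $\epsilon>0$,
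\begin{equation}\label{eq:euler}
\begin{aligned}
\xb(k+1)&=\xb(k)-\epsilon\big(\Kb\vb(k)+\Ht\xb(k)-\zb_H\big),\\
\vb(k+1)&=\vb(k)+\epsilon\Kb\xb(k).
\end{aligned}
\end{equation}
The step size threshold found there is correct once (S) is replaced by (C).

\begin{thm}\label{thm:discrete}
Let $\rank(\Hb)=m$.
\begin{enumerate}[(i)]
\item Suppose that {\rm(C)} holds, and let $\epsilon^\ast$ be the minimum of $-2\Re(\lambda)/|\lambda|^2$ over the nonzero eigenvalues of $\Mb$. Then $\epsilon^\ast>0$. For $\epsilon<\epsilon^\ast$, every trajectory of \eqref{eq:euler} tends exponentially to the same limit as the trajectory of \eqref{eq:flow} with that initial state. For $\epsilon>\epsilon^\ast$, some trajectory is unbounded.
\item If {\rm(C)} fails, then for every $\epsilon>0$ some trajectory has $\xb(k)$ unbounded.
\end{enumerate}
\end{thm}

\noindent{\em Proof.} We keep the notation of the proof of Theorem~\ref{thm:main}.

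(i). On $\mathcal W$ the scheme reads $\ub(k+1)=(\Ib+\epsilon\Mb)\ub(k)+\epsilon\cb$, and its fixed point is the equilibrium of the flow. Since $\Mb$ maps into $\mathcal W$, its nonzero eigenvalues are those of $\Mb|_{\mathcal W}$, which have negative real part. Thus $\epsilon^\ast>0$. The identity $|1+\epsilon\lambda|^2=1+2\epsilon\Re(\lambda)+\epsilon^2|\lambda|^2$ shows that the spectral radius of $(\Ib+\epsilon\Mb)|_{\mathcal W}$ is below $1$ for $\epsilon<\epsilon^\ast$ and above $1$ for $\epsilon>\epsilon^\ast$. Both claims follow.

(ii). Each step multiplies $p+\imath q$ by $1+\imath\epsilon r$, so $(p,q)$ is unbounded if $p(0)\ne0$. Since $\epsilon r\,q(k)=p(k)-p(k+1)$, the sequence $p$ is itself unbounded. \hfill$\square$

\section{Further Discussions}\label{sec:5}
When (C) fails, the same proof identifies the trajectories that still converge. Let $\mathcal O$ be the span of the real undamped eigenvectors.

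\begin{prop}\label{prop:initial}
Let $\rank(\Hb)=m$. Along \eqref{eq:flow}, $\xb(t)$ converges if and only if $\xb(0),\vb(0)\in\mathcal O^\perp$. In that case the conclusion of Theorem~\ref{thm:main}(i) holds for this trajectory.
\end{prop}

\noindent{\em Proof.} Necessity is Theorem~\ref{thm:main}(ii). For sufficiency, note that the symmetric matrices $\Kb$ and $\Ht$ preserve $\mathcal O$, and hence $\mathcal O^\perp$, and that $\zb_H\in\mathcal O^\perp$. The subspace $\mathcal W\cap(\mathcal O^\perp\times\mathcal O^\perp)$ is therefore invariant under $\Mb$ and contains $\ub(0)$ and $\cb$. Repeat the proof of Theorem~\ref{thm:main}(i) on this subspace. Condition (C) served only to give $\ab=0$, which now holds because the real and imaginary parts of $\ab$ lie in both $\mathcal O$ and $\mathcal O^\perp$. \hfill$\square$

\medskip
The nodes can meet this requirement without knowing the graph. It is enough for node $i$ to choose $\xb_i(0)$ and $\vb_i(0)$ as multiples of $\hb_i$, for instance zero. The flow then finds $\yb^\ast$ on every connected graph, although any perturbation along $\mathcal O$ persists as an oscillation.

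\section{Conclusions}\label{sec:6}
For $\Hb$ of full column rank, the flow \eqref{eq:flow} reaches the least squares solution from all initial states exactly when $\Lb\otimes\Ib_m$ has no undamped eigenvector. Sufficiency follows from identity \eqref{eq:key} on an invariant subspace, and necessity from a scalar harmonic oscillator. The span condition of \cite{liu} tests only the eigenvectors of product form. It is always necessary and is sufficient for simple Laplacian spectrum, but it is not sufficient in general. We have not estimated the exponential rate in terms of the graph and the rows of $\Hb$, which would be a natural next step.

\end{document}
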